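# A BALANCED PROXIMAL ALTERNATING PREDICTOR-CORRECTOR METHOD AND SHARP ORACLE BOUNDS FOR STRONGLY CONVEX PROBLEMS WITH SURJECTIVE COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolating the primal and dual variables can speed up the proximal alternating predictor-corrector (PAPC) method for minimizing $f(x)+h(Ax)$. We determine the limit of this speedup when $f$ is smooth and strongly convex with condition number $\kappa\ge4$, the matrix $AA^T$ is positive definite with condition number at most $\chi$, and $h$ is any proper closed convex function. Among deterministic methods that use one gradient and one product with each of $A$ and $A^T$ per iteration, the best dimension-free linear convergence factor is exactly
$$\max\Big\{1-\frac1{\sqrt\kappa},\ \frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}\Big\}.$$
A predictor-corrector scheme with constant parameters attains it. For affine constraints we also find the exact factor for every integer ratio of matrix products to gradients, with the calls made in any adaptive order. For $\kappa,\chi\ge4$ it follows that no deterministic method minimizes both counts: minimizing gradients multiplies the number of products by a factor that tends to $\ln3$ as $\kappa,\chi\to\infty$. Finally, for decentralized linear-span methods on hypercubes of dimension at least four, the scheme is optimal in communication rounds up to a factor $\sqrt{1-1/\kappa}$.

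**Key words.** Saddle-point problem, Proximal alternating predictor-corrector, Extrapolation, Linear convergence, Oracle complexity, Decentralized optimization.

**MSC codes.** 90C25, 90C47, 90C60, 65K10

## 1. Introduction.

This paper concerns the saddle-point problem
$$\min_{x\in\mathbb R^d}\max_{s\in\mathbb R^l}\ \{f(x)+s^TAx-h^*(s)\},\tag{1.1}$$
where $h$ is proper, closed and convex, $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and
$$\alpha I\preceq AA^T\preceq\beta I,\qquad 0<\alpha<\beta,\qquad \chi:=\beta/\alpha,\qquad \kappa:=L/\mu\ge4.\tag{1.2}$$
These assumptions hold throughout. No strong concavity in $s$ is required. The choice $h^*(s)=b^Ts$ gives the *affine problem* $\min\{f(x):Ax=b\}$, which includes consensus optimization over a network. Another example is one-dimensional total variation regularization of a smooth, strongly convex loss.

The PAPC method [2, 4, 9] solves (1.1) with one gradient, one proximal step and one product with each of $A$ and $A^T$ per iteration. Zhou and Ma [22] observed that it extrapolates on one side only, and proposed the symmetric variant
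$$\begin{cases}\bar x^{k+1}=x^k-(1+\theta)r\,(\nabla f(x^k)+A^Ts^k),\\ s^{k+1}=\mathrm{Prox}_{\delta h^*}[s^k+\delta A\bar x^{k+1}],\\ x^{k+1}=\bar x^{k+1}-rA^T(s^{k+1}-s^k).\end{cases}$$
For general convex problems they prove convergence and sublinear rates over a range of $\theta$, and they report faster convergence in experiments. Their analysis does not say how large the gain from extrapolation can be.

For the affine problem, the *order* of the possible gain is known. In the network setting, Scaman et al. [16] proved that order $\sqrt{\kappa\chi}\ln(1/\varepsilon)$ communication rounds are needed, and matched this with methods that evaluate $\nabla f^*$. Kovalev et al. [6] and Salim et al. [15] combined PAPC with momentum and a Chebyshev inner loop. Their methods use $O(\sqrt\kappa\ln(1/\varepsilon))$ gradients and $O(\sqrt{\kappa\chi}\ln(1/\varepsilon))$ products, and both orders are optimal. Accelerated single-loop schemes were given for networks in [18], and with a proximal term in [3, 8]. Ozaslan et al. [13] synthesize methods for affine constraints that trade products against rate. To our knowledge, none of these works identifies the best convergence factor.

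Without the matrix, that factor is known to be $1-1/\sqrt\kappa$. It is attained by the triple momentum method [20], also in the presence of a proximal term [19], and it cannot be improved [5]. This leads to the question: *what is the fastest linear rate that any method can guarantee for (1.1) at the per-iteration cost of PAPC, and which extrapolation attains it?*

We answer it under (1.2). Set
$$\tau=\max\{2\sqrt\kappa-1,\sqrt{\kappa\chi}\},\qquad \rho=\frac{\tau-1}{\tau+1},\qquad\delta=\sqrt{\frac{L\mu}{\alpha\beta}},$$
$$\theta_1=\Big(\frac\kappa\tau-1\Big)_+,\qquad\theta_2=\Big(\frac\tau\kappa-1\Big)_+,\qquad r=\frac{(1+\theta_1)(1+\rho)}L=\frac{(1+\theta_2)(1-\rho)}\mu.\tag{1.3}$$
The two expressions for $r$ agree because $(1+\theta_1)/(1+\theta_2)=\kappa/\tau$. For a point $y^k$, write
$$u^k=Ly^k-\nabla f(y^k),\qquad v^k=\mu y^k-\nabla f(y^k).$$
Starting from $y^0=x^0$ and $w^{-1}=w^0$, the *balanced PAPC* (BPAPC) method iterates
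$$\begin{cases}
\tilde u^{k+1}=\dfrac1{1+\theta_1}\Big(\theta_1u^k+Lx^k+A^T\dfrac{w^k+\rho w^{k-1}}{1+\rho}\Big),&\text{(1.4a)}\\[2mm]
\tilde v^{k+1}=\dfrac1{1+\theta_2}\Big(\theta_2v^k+\mu x^k+A^T\dfrac{w^k-\rho w^{k-1}}{1-\rho}\Big),&\text{(1.4b)}\\[2mm]
y^{k+1}=(\tilde u^{k+1}-\tilde v^{k+1})/(L-\mu),&\text{(1.4c)}\\[1mm]
x^{k+1}=x^k+r\,(u^{k+1}-\tilde u^{k+1}),&\text{(1.4d)}\\[1mm]
s^{k+1}=\mathrm{Prox}_{\delta h^*}\Big[w^k+\dfrac{2\rho^2}{1-\rho^2}(w^k-w^{k-1})+\delta Ax^{k+1}\Big],&\text{(1.4e)}\\[2mm]
w^{k+1}=(1-\rho^2)s^{k+1}+\rho^2w^{k-1}.&\text{(1.4f)}
\end{cases}$$
If $A^Tw^{k-1}$ is stored, an iteration makes the same oracle calls as one of PAPC. We prove three results.

1. **The exact rate** (Theorems 3.3 and 4.4). BPAPC converges with factor $\rho$, and no deterministic method with the same budget guarantees a smaller factor in all dimensions. For $\chi\ge4$, this is the Chebyshev factor for a *quadratic* with condition number $\kappa\chi$, although $f$ need not be quadratic and $h$ need not be smooth. By comparison, a general-purpose gradient method applied to the dual problem guarantees at best $1-1/\sqrt{\kappa\chi}$, and it needs $\nabla f^*$.

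2. **The exact trade-off** (Theorem 4.4 and Corollary 4.5). For the affine problem with an integer number $m$ of products per gradient, the optimal deterministic factor per gradient is
$$\rho_m=\max\Big\{1-\frac1{\sqrt\kappa},\ \frac{\sqrt\kappa\,t_m-1}{\sqrt\kappa\,t_m+1}\Big\},\qquad t_m=\frac{1+\gamma^m}{1-\gamma^m},\qquad\gamma=\frac{\sqrt\chi-1}{\sqrt\chi+1}.\tag{1.5}$$
Here $\rho_1=\rho$. For $\chi\ge4$ the two oracle counts cannot be minimized together, although their orders can.

3. **Networks** (Theorem 5.1). On the hypercube of dimension $n\ge4$, where $\chi=n$, the optimal number of communication rounds per unit of $\ln(1/\varepsilon)$ for linear-span methods lies between $\frac12\sqrt{(\kappa-1)\chi}$ and $\frac12\sqrt{\kappa\chi}$. The lower bound allows unlimited local computation and message size. The upper bound uses one gradient and one transmitted vector per agent and round.

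Several ingredients come from earlier work. We found (1.4) by frequency-domain interpolation, in the spirit of [13, 17], but the proofs do not use that theory. For affine constraints, the dual recursion is Polyak's heavy-ball step [14]. Without the $A^Tw$ terms and with $\tau=2\sqrt\kappa-1$, the primal steps are a form of the triple momentum method. Lemma 2.1 is the off-by-one inequality of [7, 21] together with its conjugate, and Chebyshev preconditioning is used as in [15, 16]. The lower bounds build on tridiagonal chains and adversarial rotations [10, 11, 12] and on chains shared between agents [1, 16]. The new elements are the scheme and its energy identity, a chain whose Hessian is assembled in response to the timing of the gradient calls, and the hypercube instance.

Section 2 collects preliminary facts, and Section 3 proves convergence. Section 4 proves the lower bounds, Section 5 treats networks, and Section 6 concludes.

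## 2. Preliminaries.

### 2.1. Notation.

Norms are Euclidean, $\|w\|_G^2=w^TGw$, and $\mathrm{Prox}_g[x]=\arg\min_z\{g(z)+\frac12\|z-x\|^2\}$. The symbols $c_0$ and $C$ denote positive constants that depend only on $\mu,L,\alpha,\beta$, and on $m$ where it appears. For $t>1$, define
$$R(t)=\frac{t-1}{t+1},\qquad q_t(a,a')=\frac t4(a-a')^2+\frac1{4t}(a+a')^2.$$
Direct expansion gives
$$1-R(t)^2=\frac{4t}{(t+1)^2},\qquad q_t(a,a')=\frac{a^2-a'^2}2+\frac{(a'-R(t)a)^2}{1-R(t)^2}.\tag{2.1}$$
We use $t_m$ from (1.5) for all real $m>0$, so that $R(t_m)=\gamma^m$ and $t_1=\sqrt\chi$. We also put
$$\Gamma(m)=-\ln R(\sqrt\kappa\,t_m),\qquad\Gamma(0)=0.$$

### 2.2. Some lemmas.

**Lemma 2.1.** *Suppose that $f(0)=0$ and $\nabla f(0)=0$. Let $u(y)=Ly-\nabla f(y)$ and $v(y)=\mu y-\nabla f(y)$. There are nonnegative functions $\Phi_1,\Phi_2$ with $\Phi_1+\Phi_2=-u^Tv$ such that, for all $y,y'$,*
$$\Phi_1(y)-\Phi_1(y')\le-v(y)^T(u(y)-u(y')),\tag{2.2}$$
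$$\Phi_2(y)-\Phi_2(y')\le-u(y)^T(v(y)-v(y')).\tag{2.3}$$

*Proof.* The function $\psi=f-\frac\mu2\|\cdot\|^2$ is convex, and its gradient $-v$ is $(L-\mu)$-Lipschitz. Let primes denote values at $y'$. By [11, Theorem 2.1.5],
$$\psi(y)-\psi(y')\le-v^T(y-y')-\frac{\|v-v'\|^2}{2(L-\mu)}.$$
Multiplying by $L-\mu$ and using $(L-\mu)y=u-v$ gives
$$(L-\mu)(\psi(y)-\psi(y'))\le-v^T(u-u')+\tfrac12\|v\|^2-\tfrac12\|v'\|^2.$$
This is (2.2) for $\Phi_1=(L-\mu)\psi-\frac12\|v\|^2$. Taking $y=0$ shows that $\Phi_1\ge0$. Taking $y'=0$ shows that $\Phi_2:=-u^Tv-\Phi_1\ge0$. Finally, (2.2) with $y$ and $y'$ exchanged yields
$$\Phi_2(y)-\Phi_2(y')\le-u^Tv+u'^Tv'-v'^T(u'-u)=-u^T(v-v').\qquad∎$$

**Lemma 2.2.** *The function $\Gamma$ is strictly increasing and strictly concave on $[0,\infty)$.*

*Proof.* Write $\gamma=e^{-2a}$ and $T=\tanh(am)$. Then $\Gamma(m)=2\,\mathrm{artanh}(T/\sqrt\kappa)$, so $\Gamma'(m)=2a\sqrt\kappa\,(1-T^2)/(\kappa-T^2)$. This is positive and strictly decreasing in $m$. ∎

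The next result is a slightly weakened form of the bound of Drori and Taylor.

**Lemma 2.3** ([5]). *Fix $N$ and a sufficiently large dimension. Consider any deterministic method that makes at most $N$ evaluations of $(f,\nabla f)$ and returns a point $\hat x$. The supremum of $\|\hat x-x^*\|$, over $\mu$-strongly convex $f$ with $L$-Lipschitz gradient and minimizer satisfying $\|x^*\|\le1$, is at least $(1-1/\sqrt\kappa)^{N+1}$.*

### 2.3. Optimality conditions and the oracle model.

The dual objective $f^*(-A^Ts)+h^*(s)$ is $(\alpha/L)$-strongly convex. Hence (1.1) has a unique saddle point $(x^*,s^*)$, characterized by
$$\nabla f(x^*)+A^Ts^*=0,\qquad Ax^*\in\partial h^*(s^*).\tag{2.4}$$

An *$(N,K)$-method* is a deterministic procedure that is given $\mu,L,\alpha,\beta$, the dimensions, and complete knowledge of $h$. It makes at most $N$ evaluations of $(f,\nabla f)$, at most $K$ products with $A$, and at most $K$ products with $A^T$. It then returns a point $\hat x$. The queries and the order of the calls may depend arbitrarily on earlier answers. Define
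$$e(N,K)=\inf_{(N,K)\text{-methods}}\ \sup\ \|\hat x-x^*\|,$$
where the supremum is over all problems (1.1)–(1.2), of any dimensions, with $\|x^*\|^2+\|s^*\|^2\le1$. Restricting the supremum to affine problems defines $e_{\rm aff}(N,K)\le e(N,K)$.

### 2.4. A prediction-correction interpretation.

Steps (1.4a)–(1.4b) predict the pair $(u^{k+1},v^{k+1})$, and (1.4d) corrects $x^k$ by the prediction error. To describe the combined effect, put
$$U^k=Lx^k+A^Tw^{k-1},\qquad V^k=\mu x^k+A^Tw^{k-1}.$$
By (1.4c), $u^{k+1}-v^{k+1}=\tilde u^{k+1}-\tilde v^{k+1}$. The two prediction errors therefore coincide:
$$u^{k+1}-\tilde u^{k+1}=v^{k+1}-\tilde v^{k+1}=(x^{k+1}-x^k)/r.$$
Substituting this into (1.4a)–(1.4b) and using the two expressions for $r$, we obtain
$$\begin{aligned}\bar u^{k+1}&:=u^{k+1}+\theta_1(u^{k+1}-u^k)=\frac{U^{k+1}+\rho U^k}{1+\rho},\\ \bar v^{k+1}&:=v^{k+1}+\theta_2(v^{k+1}-v^k)=\frac{V^{k+1}-\rho V^k}{1-\rho}.\end{aligned}\tag{2.5}$$
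The two equations are exchanged by $(L,\rho,\theta_1)\leftrightarrow(\mu,-\rho,\theta_2)$. When $\tau=\sqrt{\kappa\chi}$, the method extrapolates $u$ if $\kappa>\chi$ and $v$ if $\chi>\kappa$.

Steps (1.4e)–(1.4f) give
$$\eta^{k+1}:=Ax^{k+1}-\frac{w^{k+1}-(1+\rho^2)w^k+\rho^2w^{k-1}}{\delta(1-\rho^2)}\in\partial h^*(s^{k+1}),\qquad s^{k+1}=\frac{w^{k+1}-\rho^2w^{k-1}}{1-\rho^2}.\tag{2.6}$$

## 3. Global convergence of the BPAPC.

### 3.1. Contractive properties.

We first move the saddle point to the origin. Replace $f$ by $f(x^*+x)-f(x^*)-\nabla f(x^*)^Tx$, and $h^*$ by $h^*(s^*+s)-s^TAx^*$. By (2.4), the iterates for the new problem are the old ones shifted as follows:

- $x^k,y^k$ by $x^*$, and $s^k,w^k$ by $s^*$;
- $u^k,\tilde u^k$ by $Lx^*+A^Ts^*$, and $v^k,\tilde v^k$ by $\mu x^*+A^Ts^*$.

In this subsection we may thus assume that $f(0)=0$, $\nabla f(0)=0$ and $0\in\partial h^*(0)$. Define
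$$D^k=\frac{(w^k-w^{k-1})^T(w^k-\rho^2w^{k-1})}{\delta(1-\rho^2)},\qquad E^k=\frac{\rho\,(U^k)^TV^k}{L-\mu}-(w^k)^TAx^k+D^k,$$
$$\Psi^k=(1+\theta_1)\Phi_1(y^k)+(1+\theta_2)\Phi_2(y^k),\qquad\mathcal E^k=E^k+\frac{\rho(1-\rho^2)}{L-\mu}\Psi^k.$$

**Theorem 3.1.** *The sequence generated by (1.4) satisfies $\mathcal E^{k+1}\le\rho^2\mathcal E^k$ for all $k\ge0$.*

*Proof.* By the definitions of $U^k$ and $V^k$,
$$(U^{k+1})^TV^k-(U^k)^TV^{k+1}=(L-\mu)\big[(w^{k-1})^TAx^{k+1}-(w^k)^TAx^k\big].$$
Together with (2.5), this gives
$$\begin{aligned}\frac{\rho(1-\rho^2)}{L-\mu}(\bar u^{k+1})^T\bar v^{k+1}={}&\frac\rho{L-\mu}\big[(U^{k+1})^TV^{k+1}-\rho^2(U^k)^TV^k\big]\\&-\rho^2(w^{k-1})^TAx^{k+1}+\rho^2(w^k)^TAx^k.\end{aligned}\tag{3.1}$$
Expanding both sides shows that
$$\big(w^{k+1}-(1+\rho^2)w^k+\rho^2w^{k-1}\big)^T(w^{k+1}-\rho^2w^{k-1})=\delta(1-\rho^2)(D^{k+1}-\rho^2D^k).$$
Hence (2.6) gives
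$$(1-\rho^2)(\eta^{k+1})^Ts^{k+1}=(w^{k+1}-\rho^2w^{k-1})^TAx^{k+1}-(D^{k+1}-\rho^2D^k).\tag{3.2}$$
When (3.2) is subtracted from (3.1), the terms $(w^{k-1})^TAx^{k+1}$ cancel, and
$$E^{k+1}-\rho^2E^k=(1-\rho^2)\Big[\frac\rho{L-\mu}(\bar u^{k+1})^T\bar v^{k+1}-(\eta^{k+1})^Ts^{k+1}\Big].\tag{3.3}$$

Monotonicity of $\partial h^*$ gives $(\eta^{k+1})^Ts^{k+1}\ge0$. Since $\theta_1\theta_2=0$, Lemma 2.1 gives
$$\begin{aligned}-(\bar u^{k+1})^T\bar v^{k+1}&=-(u^{k+1})^Tv^{k+1}-\theta_1(v^{k+1})^T(u^{k+1}-u^k)-\theta_2(u^{k+1})^T(v^{k+1}-v^k)\\&\ge\Psi^{k+1}-\theta_1\Phi_1(y^k)-\theta_2\Phi_2(y^k).\end{aligned}\tag{3.4}$$
By (2.1), $\tau\ge2\sqrt\kappa-1$ and $\kappa\ge4$,
$$\frac\kappa\tau(1-\rho^2)=\frac{4\kappa}{(\tau+1)^2}\le1,\qquad\frac\tau\kappa(1-\rho^2)=\frac{4\tau^2}{\kappa(\tau+1)^2}\le1.$$
Thus $(1+\theta_i)(1-\rho^2)\le1$, that is, $\theta_i\le\rho^2(1+\theta_i)$ for $i=1,2$. The right side of (3.4) is therefore at least $\Psi^{k+1}-\rho^2\Psi^k$. Substituting into (3.3) completes the proof. ∎

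The other requirement on $\tau$, namely $\tau\ge\sqrt{\kappa\chi}$, makes the energy nonnegative.

**Lemma 3.2.** *Let $w_\pm^k=w^k\pm\rho w^{k-1}$ and $z^k=2\rho x^k+A^T(w_+^k/L-w_-^k/\mu)$. Then*
$$4\rho E^k=\frac{L\mu}{L-\mu}\|z^k\|^2+\|w_+^k\|_{G_1}^2+\|w_-^k\|_{G_2}^2,\tag{3.5}$$
*where*
$$G_1=\frac{AA^T}L-\frac1{\tau\delta}I\succeq0,\qquad G_2=\frac\tau\delta I-\frac{AA^T}\mu\succeq0.$$

*Proof.* Drop the index $k$ and put $\xi_\pm=A^Tw_\pm$. Then
$$2\rho U=Lz+(\kappa-1)\xi_-,\qquad2\rho V=\mu z+(1-1/\kappa)\xi_+.$$
The three terms of $4\rho E$ are therefore
$$\begin{aligned}\frac{4\rho^2U^TV}{L-\mu}&=\frac{L\mu}{L-\mu}\|z\|^2+z^T(\xi_++\xi_-)+\Big(\frac1\mu-\frac1L\Big)\xi_+^T\xi_-,\\ -4\rho\,w^TAx&=-\Big(z-\frac{\xi_+}L+\frac{\xi_-}\mu\Big)^T(\xi_++\xi_-),\\ 4\rho D&=\frac{(1+\rho)^2\|w_-\|^2-(1-\rho)^2\|w_+\|^2}{\delta(1-\rho^2)}=\frac\tau\delta\|w_-\|^2-\frac1{\tau\delta}\|w_+\|^2.\end{aligned}$$
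Their sum is (3.5). The inequality $\tau\ge\sqrt{\kappa\chi}$ gives $1/(\tau\delta)\le\alpha/L$ and $\tau/\delta\ge\beta/\mu$, so $G_1,G_2\succeq0$. ∎

### 3.2. Convergence rate.

**Theorem 3.3.** *Under (1.2), for every proper closed convex $h$ and every starting point, BPAPC satisfies*
$$\|x^k-x^*\|+\|w^k-s^*\|\le C(k+1)\rho^k\big(\|x^0-x^*\|+\|w^0-s^*\|\big).$$

*Proof.* Use the normalization of Section 3.1, and let $\Delta=\|x^0\|+\|w^0\|$. We have
$$\Phi_1(y^0)+\Phi_2(y^0)=-(u^0)^Tv^0\le\tfrac14\|u^0-v^0\|^2=\tfrac14(L-\mu)^2\|x^0\|^2.$$
Hence $\mathcal E^0\le C\Delta^2$. Since $\Psi^k\ge0$, Theorem 3.1 shows that each of the three nonnegative terms in (3.5) is at most $C\rho^{2k}\Delta^2$.

The matrices $G_1$ and $G_2$ may be singular. However,
$$\kappa G_1+G_2=gI,\qquad g=\frac{\tau^2-\kappa}{\tau\delta}>0.$$
Let $\Pi$ be the spectral projector of $\kappa G_1$ for the eigenvalues that are at least $g/2$. Then $\kappa G_1\succeq\frac g2\Pi$ and $G_2\succeq\frac g2(I-\Pi)$. It follows that
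$$\|w^k+\rho(2\Pi-I)w^{k-1}\|=\|\Pi w_+^k+(I-\Pi)w_-^k\|\le C\rho^k\Delta.$$
The matrix $2\Pi-I$ is orthogonal, so $\|w^k\|\le\rho\|w^{k-1}\|+C\rho^k\Delta$. By induction, $\|w^k\|\le C(k+1)\rho^k\Delta$. The bound on $x^k$ now follows from $\|z^k\|\le C\rho^k\Delta$. ∎

### 3.3. Affine constraints.

If $h^*(s)=b^Ts$, then $\eta^{k+1}=b$ in (2.6). The method needs $w^k$ only through $\xi^k=A^Tw^k$, which obeys
$$\xi^{k+1}=\xi^k+\rho^2(\xi^k-\xi^{k-1})+\delta(1-\rho^2)A^T(Ax^{k+1}-b).\tag{3.6}$$

**Corollary 3.4.** *Under (1.2), $e_{\rm aff}(N,mN)\le CN\rho_m^N$ for all integers $m,N\ge1$.*

*Proof.* Let $T_m$ be the Chebyshev polynomial of degree $m$. Define the polynomial $\pi$ of degree $m-1$ by
$$\lambda\pi(\lambda)=1-T_m\Big(\frac{\beta+\alpha-2\lambda}{\beta-\alpha}\Big)\Big/T_m\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big).$$
The denominator equals $(\gamma^m+\gamma^{-m})/2$. So on $[\alpha,\beta]$, the values of $\lambda\pi(\lambda)$ lie between the positive numbers $(1\mp\gamma^m)^2/(1+\gamma^{2m})$, whose ratio is $t_m^2$.

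Multiply $A$ and $b$ on the left by $\pi(AA^T)^{1/2}$. This preserves $x^*$, changes $\|s^*\|$ by a bounded factor, and replaces $\chi$ by $t_m^2$. Apply BPAPC to the new problem, starting from zero. The last term of (3.6) now requires $A^T\pi(AA^T)(Ax^{k+1}-b)$, which costs $m$ products with each of $A$ and $A^T$. One gradient is used for initialization, so the budget allows $N-1$ iterations. Theorem 3.3 gives the claim. ∎

## 4. Lower bounds and optimality.

### 4.1. A family of quadratic problems.

Fix $K$ and put $\sigma=\sqrt{\alpha\beta}$. Dual vectors have entries $s_0,\dots,s_{K+1}$. Primal vectors have blocks indexed by $-1,0,\dots,K+1$, where the first and last blocks are scalars and the others lie in $\mathbb R^2$. Define $A$ by
$$(A^Ts)_{-1}=\sqrt{\frac\sigma2}\,s_0,\qquad(A^Ts)_i=\frac12\begin{pmatrix}\sqrt\beta\,(s_i-s_{i+1})\\ \sqrt\alpha\,(s_i+s_{i+1})\end{pmatrix}\ \ (0\le i\le K),\qquad(A^Ts)_{K+1}=\sqrt{\frac\sigma2}\,s_{K+1}.$$
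For $0\le i\le K$, the quantity $\|(A^Ts)_i\|^2=\sigma q_{\sqrt\chi}(s_i,s_{i+1})$ lies between $\frac\alpha2(s_i^2+s_{i+1}^2)$ and $\frac\beta2(s_i^2+s_{i+1}^2)$. Summing over all blocks gives $\alpha I\preceq AA^T\preceq\beta I$.

This matrix stays fixed. The Hessian of $f$ will be assembled from the following pieces.

**Lemma 4.1.** *Let $0\le p<p'\le K+1$ and $m=p'-p$. Let $Bs$ consist of blocks $p,\dots,p'-1$ of $A^Ts$. There is a symmetric matrix $H_{p,p'}$ on these blocks, with $\mu I\preceq H_{p,p'}\preceq LI$, such that for all $a,a'$,*
$$\min\{(Bs)^TH_{p,p'}^{-1}Bs:\ s_p=a,\ s_{p'}=a'\}=\delta^{-1}q_{\sqrt\kappa\,t_m}(a,a').$$

*Proof.* By (2.1),
$$\|Bs\|^2=\sigma\Big[\frac{a^2-a'^2}2+\frac1{1-\gamma^2}\sum_{i=p}^{p'-1}(s_{i+1}-\gamma s_i)^2\Big].$$
The differences $s_{i+1}-\gamma s_i$ are subject only to the constraint
$$\sum_{i=p}^{p'-1}\gamma^{p'-1-i}(s_{i+1}-\gamma s_i)=a'-\gamma^ma.$$
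By the Cauchy–Schwarz inequality, their least sum of squares is $(a'-\gamma^ma)^2(1-\gamma^2)/(1-\gamma^{2m})$. Using (2.1) again, we get
$$\min\|Bs\|^2=\sigma q_{t_m}(a,a').\tag{4.1}$$

Consider the linear functional $\ell(s)=\frac12\sqrt{\sigma/t_m}\,(s_p+s_{p'})$. By (4.1), $|\ell(s)|\le\|Bs\|$, with equality at the minimizer for $a=a'=1$. Hence $\ell(s)=g^TBs$ for some unit vector $g$. Set $H_{p,p'}=\mu I+(L-\mu)gg^T$. Then
$$(Bs)^TH_{p,p'}^{-1}Bs=\frac{\|Bs\|^2-\ell(s)^2}\mu+\frac{\ell(s)^2}L.$$
Since $\ell(s)$ depends only on $a$ and $a'$, (4.1) shows that the minimum is
$$\frac\sigma4\Big[\frac{t_m}\mu(a-a')^2+\frac{(a+a')^2}{Lt_m}\Big].$$
This is the stated value, because $\sigma/\sqrt{L\mu}=1/\delta$. ∎

Given breakpoints $0=p_0<p_1<\dots<p_J=K+1$, let $m_j=p_j-p_{j-1}$ and
$$H=\mathrm{diag}\big(\sqrt{L\mu},\ H_{p_0,p_1},\dots,H_{p_{J-1},p_J},\ \sqrt{L\mu}\big).$$
Consider the affine problem with $f(x)=\frac12x^THx$ and $b=-\delta^{-1}(1,0,\dots,0)^T$.

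**Lemma 4.2.** *For every choice of breakpoints, the saddle point of this problem satisfies*
$$\|x^*\|^2+\|s^*\|^2\le\frac1\delta\Big(\frac1\mu+\frac L\alpha\Big),\qquad|x_{K+1}^*|=\sqrt{\frac\sigma{2L\mu}}\ \exp\Big(-\sum_{j=1}^J\Gamma(m_j)\Big).$$

*Proof.* By (2.4), $x^*=-H^{-1}A^Ts^*$, and $s^*$ minimizes $\delta\,s^TAH^{-1}A^Ts-2s_0$. First minimize over the entries whose indices are not breakpoints. Put $R_j=R(\sqrt\kappa\,t_{m_j})$. By Lemma 4.1 and (2.1), what remains is
$$\frac{s_0^2+s_{K+1}^2}2+\sum_jq_{\sqrt\kappa\,t_{m_j}}(s_{p_{j-1}},s_{p_j})-2s_0=s_0^2-2s_0+\sum_j\frac{(s_{p_j}-R_js_{p_{j-1}})^2}{1-R_j^2}.$$
Therefore $s_0^*=1$ and $s_{K+1}^*=\prod_jR_j$, which gives the formula for $|x_{K+1}^*|$. Moreover,
$$(x^*)^THx^*=(s^*)^TAH^{-1}A^Ts^*=s_0^*/\delta=1/\delta.$$
The norm bound follows from $H\succeq\mu I$ and $AH^{-1}A^T\succeq(\alpha/L)I$. ∎

### 4.2. A lower bound for every order of the calls.

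**Theorem 4.3.** *Under (1.2), for all integers $N,K\ge1$,*
$$e_{\rm aff}(N,K)\ge c_0\max\Big\{\Big(1-\frac1{\sqrt\kappa}\Big)^N,\ \ \exp\big(-(K+1)\Gamma(1)\big),\ \ \exp\Big(-(N+1)\,\Gamma\Big(\frac{K+1}{N+1}\Big)\Big)\Big\}.$$

*Proof.* For the first term, take $f(x',x'')=f_0(x')+\frac\mu2(x'')^2$ with the single constraint $\sqrt\beta\,x''=0$. Then $s^*=0$, and the products reveal nothing about $f_0$. Lemma 2.3 applies to $f_0$.

For the other two terms, fix an $(N,K)$-method. We choose the breakpoints and the coordinate systems while it runs.

*Setup.* For $0\le i\le K$, let $\mathcal X_i$ be the space of primal vectors supported on blocks $-1,\dots,i$. Let $\mathcal S_i$ be the space of dual vectors supported on entries $0,\dots,i$. Then
$$A^T\mathcal S_i\subseteq\mathcal X_i,\qquad A\mathcal X_i\subseteq\mathcal S_{i+1}\ \ (i<K),\qquad H\mathcal X_i\subseteq\mathcal X_i\ \text{ if $i+1$ is a breakpoint}.\tag{4.2}$$
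In the last case, the restriction of $H$ to $\mathcal X_i$ does not depend on the breakpoints beyond $i+1$.

By Lemma 4.2, we can scale $b$ by a constant so that $\|x^*\|^2+\|s^*\|^2\le1$ for all choices of breakpoints. Enlarge both spaces by a copy of $\mathbb R^M$, with $M=2(N+2K)+2$. On this copy let $H$ act as $\mu I$ and $A$ as $\sqrt\beta I$, and extend $b$ by zeros. The saddle point is then also extended by zeros.

The method is run on the data $(O^THO,\ P^TAO,\ b)$, where $O$ and $P$ are orthogonal and $Pb=b$. During the run, $O$ and $P$ are isometries defined only on subspaces, initially $\{0\}$ and $\mathrm{span}\{b\}$. Let $i$ be the number of products with $A$ made so far. We maintain the inclusions
$$\mathrm{range}\,O\subseteq\mathcal X_i\oplus\mathbb R^M,\qquad\mathrm{range}\,P\subseteq\mathcal S_i\oplus\mathbb R^M.\tag{4.3}$$

*Answering a call.* Each call is handled in three steps.

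1. If the query is outside the domain of the relevant isometry, extend that isometry by mapping the new orthogonal direction to a unit vector of $\mathbb R^M$ orthogonal to the current range. Such a vector exists, because each call adds at most two dimensions to a range.
2. If the call is a gradient call, declare $i+1$ a breakpoint, unless it already is one. This fixes $H$ on $\mathcal X_i\oplus\mathbb R^M$.
3. Apply $H$, $A$ or $A^T$ to the image of the query. If necessary, extend the appropriate isometry by one dimension so that its range contains the result. Return the preimage of the result. For a gradient call, this also determines the function value.

By (4.2), these steps preserve (4.3).

*The output.* Treat $\hat x$ as in step 1, add the breakpoint $K+1$ if it is missing, and complete $O$ and $P$ to orthogonal matrices. All answers agree with the resulting instance, whose primal solution is $O^Tx^*$. By (4.3), block $K+1$ of $O\hat x$ is zero. Lemma 4.2 gives
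$$\|\hat x-O^Tx^*\|\ge c_0\exp\Big(-\sum_{j=1}^J\Gamma(m_j)\Big),\qquad J\le N+1,\qquad\sum_{j=1}^Jm_j=K+1.$$
Concavity and $\Gamma(0)=0$ give $\Gamma(m_j)\le m_j\Gamma(1)$, which yields the second term. Padding the list $(m_j)$ with zeros to length $N+1$ and applying Jensen's inequality yields the third. ∎

### 4.3. The exact rates.

**Theorem 4.4.** *Assume (1.2), and let $\rho_m$ be given by (1.5). For all integers $N,m\ge1$, the minimax errors of deterministic methods satisfy*
$$c_0\rho_1^N\le e(N,N)\le CN\rho_1^N,\qquad c_0\rho_m^N\le e_{\rm aff}(N,mN)\le CN\rho_m^N.$$
*In particular,*
$$\lim_{N\to\infty}e(N,N)^{1/N}=\max\Big\{1-\frac1{\sqrt\kappa},\ \frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}\Big\},\qquad\lim_{N\to\infty}e_{\rm aff}(N,mN)^{1/N}=\rho_m.$$

*Proof.* The first upper bound is Theorem 3.3 with $N-1$ iterations from zero. The second is Corollary 3.4. For the lower bounds, apply Theorem 4.3 with $K=mN$. Since $(mN+1)/(N+1)\le m$ and $\Gamma$ is increasing, its third term is at least $R(\sqrt\kappa\,t_m)^{N+1}$. Finally, $e\ge e_{\rm aff}$. ∎

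To compare the two oracle counts, define
$$m_*=\frac{\ln\big((3\sqrt\kappa-1)/(\sqrt\kappa-1)\big)}{\ln(1/\gamma)}.$$
Then $\sqrt\kappa\,t_{m_*}=2\sqrt\kappa-1$, so $\Gamma(m_*)=-\ln(1-1/\sqrt\kappa)$.

**Corollary 4.5.** *Let $\kappa,\chi\ge4$. Consider deterministic methods that guarantee error $\varepsilon$ on the normalized affine problems of Section 2.3, as $\varepsilon\to0$.*

*(i) The least number of gradients is asymptotic to $\ln(1/\varepsilon)/\Gamma(m_*)$. The least number of products with each of $A,A^T$ is asymptotic to $\ln(1/\varepsilon)/\Gamma(1)$.*

*(ii) Methods that attain the first asymptotic must have $\liminf K/N\ge m_*$, and $K/N=\lceil m_*\rceil$ suffices. They use asymptotically at least $m_*\Gamma(1)/\Gamma(m_*)>1$ times the least number of products.*

*(iii) As $\kappa,\chi\to\infty$, this factor and the attainable factor $\lceil m_*\rceil\Gamma(1)/\Gamma(m_*)$ both tend to $\ln3$.*

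*Proof.* Since $t_1=\sqrt\chi\ge2>t_{m_*}$, we have $m_*>1$. By Theorem 4.3, error $\varepsilon$ requires
$$\ln(c_0/\varepsilon)\le\min\Big\{N\Gamma(m_*),\ (K+1)\Gamma(1),\ (N+1)\Gamma\Big(\frac{K+1}{N+1}\Big)\Big\}.$$
The first two bounds are attained by Corollary 3.4 with $m=\lceil m_*\rceil$ and $m=1$, respectively. This proves (i).

If $N\sim\ln(1/\varepsilon)/\Gamma(m_*)$, the third bound and the strict monotonicity of $\Gamma$ force $\liminf K/N\ge m_*$. Strict concavity gives $\Gamma(m_*)<m_*\Gamma(1)$. This proves (ii).

For (iii), use $m_*\sim\frac12\sqrt\chi\ln3$, $\Gamma(1)\sim2/\sqrt{\kappa\chi}$ and $\Gamma(m_*)\sim1/\sqrt\kappa$. ∎

## 5. Decentralized optimization.

Suppose that the agents of a connected graph seek the minimizer $x^*$ of $\sum_if_i$, where each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Let $W$ be a gossip matrix. That is, $W$ is symmetric, its off-diagonal entries vanish outside the edges, its kernel consists of the constant vectors, and its other eigenvalues lie in $[\alpha,\beta]$.

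Take $f(x)=\sum_if_i(x_i)$, $b=0$, and a matrix $A$ of full row rank with $A^TA=W\otimes I$. By (3.6), an iteration of BPAPC costs each agent one gradient and one exchange of a vector with its neighbors. We have $\alpha\|s^*\|^2\le\sum_i\|\nabla f_i(x^*)\|^2$. So for $\kappa,\chi\ge4$ and a zero start, Theorem 3.3 gives
$$\sum_i\|x_i^K-x^*\|^2\le C(K+1)^2R(\sqrt{\kappa\chi})^{2K}\sum_i\big(\|x^*\|^2+\|\nabla f_i(x^*)\|^2\big).\tag{5.1}$$

Theorem 4.3 does not apply here, because the graph is known and agents can send messages other than products with $W$. We use the *linear-span model* of [16], with free local computation:

- Agent $i$ holds a subspace $\mathcal M_i$, initially $\{0\}$, and its output must lie in $\mathcal M_i$.
- A local step adds $\nabla f_i(x)$, $\nabla f_i^*(x)$ or $\mathrm{Prox}_{\lambda f_i}[x]$ to $\mathcal M_i$, for some $x\in\mathcal M_i$ and $\lambda>0$.
- A communication round adds to each $\mathcal M_i$ the subspaces of all neighbors of $i$.

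The Laplacian of the hypercube $\{0,1\}^n$ has eigenvalues $0,2,\dots,2n$, so it is a gossip matrix with $\chi=n$.

**Theorem 5.1.** *Let $n\ge4$ and $\kappa\ge4$. Define $t>1$ by $(1-t^{-2})^n=1-1/\kappa$, and let $\zeta=R(t)$. Then $t^2\ge1+n(\kappa-1)$. For every $K$, there are quadratics $f_i$, $i\in\{0,1\}^n$, with Hessians between $\mu I$ and $LI$, such that $x^*\ne0$, $\|\nabla f_i(x^*)\|\le L\|x^*\|$, and every output of a linear-span method after $K$ rounds on the hypercube satisfies*
$$\|\hat x_i-x^*\|\ge\sqrt{1-\zeta^2}\ \zeta^{K+2n+1}\|x^*\|.$$

*Proof.* Bernoulli's inequality gives
$$1+\frac1{t^2-1}=\Big(1+\frac1{\kappa-1}\Big)^{1/n}\le1+\frac1{n(\kappa-1)},$$
which is the bound on $t$.

*The instance.* Let $T=2K+5n+2$. Index the coordinates by pairs $(j,k)\in\{0,1\}^n\times\mathbb Z/T\mathbb Z$. For agent $i$, the *level* of $(j,k)$ is $k+\mathrm{dist}(i,j)$ modulo $T$, where $\mathrm{dist}$ is the Hamming distance. Each level contains exactly one coordinate for each $j$. Let $Q_i$ be the orthogonal projector that averages over each level of agent $i$, and set
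$$H_i=LI-(L-\mu)Q_i,\qquad\bar H=2^{-n}\sum_iH_i.$$
Define $x^*(j,k)=\zeta^k$ for $0\le k<T$. Put $g=\bar Hx^*$ and $f_i(x)=\frac12x^TH_ix-g^Tx$. Then $x^*$ minimizes $\sum_if_i$, and $\nabla f_i(x^*)=(H_i-\bar H)x^*$ has norm at most $L\|x^*\|$.

*The support of $g$.* Let $Y$ and $Y'$ be independent binomial variables with parameters $(n,\frac12)$. The distance from a fixed vertex to a uniformly chosen one has this distribution. Hence, for $n\le k\le T-1-n$,
$$2^{-n}\sum_i(Q_ix^*)(j,k)=\mathbb E\,\zeta^{k+Y-Y'}=\zeta^k\Big(\frac{(1+\zeta)^2}{4\zeta}\Big)^n=\frac{\zeta^k}{(1-t^{-2})^n}=\frac L{L-\mu}\,\zeta^k.$$
So $g(j,k)=0$ for these $k$. For every agent, $g$ is therefore supported on the levels $-2n,\dots,2n$ modulo $T$.

*Propagation.* The result of a local step at $x$ lies in the span of $x$, $g$, $Q_ix$ and $Q_ig$. It thus uses no level of agent $i$ outside those of $x$ and $g$. The levels that two neighbors assign to a coordinate differ by one. By induction, after $K$ rounds $\mathcal M_i$ is supported on the levels $-2n-K,\dots,2n+K$. It is therefore supported on coordinates with $k\in[-3n-K,\,2n+K]$ modulo $T$.

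By the choice of $T$, the residue $k=2n+K+1$ is not among these. Hence $\|\hat x_i-x^*\|\ge2^{n/2}\zeta^{K+2n+1}$, while $\|x^*\|\le2^{n/2}/\sqrt{1-\zeta^2}$. ∎

Since $-\ln R(t)=2\,\mathrm{artanh}(1/t)=2\,\mathrm{arsinh}\big(1/\sqrt{t^2-1}\big)$, every $t>1$ satisfies
$$\tfrac12\sqrt{t^2-1}\le\frac1{-\ln R(t)}\le\tfrac12t.$$
Combining this with (5.1) and Theorem 5.1 places the optimal number of rounds per unit of $\ln(1/\varepsilon)$, as $\varepsilon\to0$, between $\frac12\sqrt{(\kappa-1)n}$ and $\frac12\sqrt{\kappa n}$. In particular, the constant $\frac12$ in the bound $\frac12\sqrt{\kappa\chi}\,\ln(1/\varepsilon)$ cannot be lowered for linear-span methods.

## 6. Conclusion.

For problem (1.1) with surjective $A$ and smooth, strongly convex $f$ with $\kappa\ge4$, the scheme (1.4) attains the best linear factor available to deterministic methods at the per-iteration cost of PAPC. For affine constraints, (1.5) gives the exact trade-off between gradients and matrix products at every integer ratio. On hypercubes of dimension at least four, the same scheme determines the communication cost of linear-span methods up to a factor $\sqrt{1-1/\kappa}$.

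These are worst-case results. The scheme requires the constants $\mu,L,\alpha,\beta$, and the two sides of Theorem 4.4 differ by a factor of order $N$. We have not determined the exact factor for $\kappa<4$, for randomized methods, or for general $h$ with several products per gradient.
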